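# Optimal Comparison Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact recovery of $k$ planted clusters among $n$ objects from passive triplet or quadruplet comparisons. Perrot, Esser and Ghoshdastidar showed that order $n^3(\ln n)^2/(\epsilon^2\delta^2n_1^2)$ comparisons suffice, where $\epsilon$ and $\delta$ are noise parameters and $n_1$ is the smallest cluster size. We show that, under a weaker condition on $\delta$, the optimal number is of order $n^2\ln n/(\epsilon^2\delta^2n_2)$, where $n_2$ is the *second* smallest cluster size. A polynomial time algorithm that knows no model parameter succeeds with $k+\ln n$ in place of $\ln n$. For balanced clusters, low-degree polynomials cannot avoid the extra term $k$. When the noise levels and cluster proportions are fixed, we determine the exact constant in the $n\ln n$ threshold and attain it in polynomial time.

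## 1 Introduction

Clustering asks for a partition of $n$ objects into groups of mutually similar ones. For objects such as dishes or pieces of music, numerical similarities are hard to obtain, but people readily answer two kinds of relative questions.

**Triplet comparison:** Is object $j$ closer to object $i$ or to object $r$?

**Quadruplet comparison:** Which of the pairs $\{i,j\}$ and $\{r,s\}$ is more alike?

We consider the passive setting, in which the questions are drawn at random and the learner only sees the answers.

Early results on passive clustering concerned hierarchies. Emamjomeh-Zadeh and Kempe (2018) proved that $\Omega(n^3)$ triplets are needed in the worst case, and Ghoshdastidar et al. (2019) recovered a planted hierarchy from $O(n^{3.5}\ln n)$ quadruplets. Perrot et al. (2020) then showed that flat planted clusters are much cheaper to find. They added up the comparisons into a similarity matrix and clustered it with a semi-definite program (SDP). Mandal et al. (2023) later used these similarities for hierarchies. To our knowledge, the theorem of Perrot et al. is still the best guarantee for the flat model.

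**Motivation of this work.** That theorem needs $n(\ln n)^2$ comparisons in the most favourable case, against a trivial lower bound of order $n$. It excludes clusters smaller than $\sqrt{n\ln n}$ and involves a tuning parameter whose valid range depends on unknown quantities. Its authors also left open whether the dependence on the crowd noise $\epsilon$ is optimal.

**Optimal guarantees for arbitrary cluster sizes.** Let $n_1\le n_2\le\dots\le n_k$ be the cluster sizes. The table lists sufficient conditions for exact recovery with probability $1-1/n$, up to absolute constants. Since $k\le n/n_1$, each row improves on the previous one.

| Method | Number of comparisons | Lower bound on $\delta^2$ |
|---|---|---|
| SDP, Perrot et al. (2020) | $\frac{n^2}{\epsilon^2\delta^2n_1}\cdot\frac n{n_1}(\ln n)^2$ | $\frac1{n_1}\cdot\frac n{n_1}\ln n$ |
| Same SDP, Theorem 1(c) | $\frac{n^2}{\epsilon^2\delta^2n_1}\big(\frac n{n_1}+\ln n\big)$ | $\frac1{n_1}\big(\frac n{n_1}+\ln n\big)$ |
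| Polynomial time, Theorem 1(b) | $\frac{n^2}{\epsilon^2\delta^2n_2}(k+\ln n)$ | $\frac1{n_2}(k+\ln n)$ |
| Exhaustive search, Theorem 1(a) | $\frac{n^2}{\epsilon^2\delta^2n_2}\ln n$ | $\frac1{n_2}\ln n$ |

Theorem 2 gives lower bounds that match the last row, and so answers the question about $\epsilon$. Theorem 3 shows that the term $k$ in the third row is necessary for low-degree polynomials.

**A sharp threshold.** For fixed noise levels and cluster proportions, Theorem 4 locates the threshold at $n\ln n/I$ comparisons for an explicit constant $I$. With two equal clusters and no noise, this is about $0.854\,n\ln n$ quadruplets or $0.921\,n\ln n$ triplets.

**Relation to block models.** Results for block models with independent observations do not apply directly, because comparisons that share a pair depend on the same latent similarity. We nevertheless borrow several ideas from that literature and related work.

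- Removing clusters one after another is due to Ailon et al. (2013), and was developed by Mukherjee et al. (2023) and Zurek and Chen (2024).
- Our candidate clusters combine low-rank denoising (McSherry, 2001) with truncated power iterations (Yuan and Zhang, 2013).
- Chen and Xu (2016) described the analogous statistical and computational regimes for graphs with equal clusters. Sohn and Wein (2025) and Chin et al. (2025) proved sharp low-degree bounds for graphs.
- Our lower bounds use the comparison with erasure channels of Polyanskiy and Wu (2020) and the cumulant method of Schramm and Wein (2022).
- The constant $I$ is a Chernoff–Hellinger divergence, and the two-stage scheme that attains it follows Abbe and Sandon (2015). See also Yun and Proutière (2016) and Zhang and Tan (2023).

## 2 Background and theoretical framework

We use the model of Perrot et al. (2020).

**Planted clustering model.** The items $[n]$ are split into $k\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1\le\dots\le n_k$. Put $x_{ij}=1$ if $i$ and $j$ lie in the same cluster (including $i=j$), and $x_{ij}=0$ otherwise. Each pair $e=\{i,j\}$ of distinct items has a latent similarity $w_e$. The variables $\mathcal W=(w_e)$ are independent, with law $F_{in}$ if $x_e=1$ and $F_{out}$ otherwise. Both laws are atomless, and
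$$\mathbf P_{w\sim F_{in},\,w'\sim F_{out}}(w>w')=\tfrac{1+\delta}2,\qquad \delta\in(0,1].$$

**Sampling and noise in comparisons.** A comparison $c=\{e,f\}$ consists of two distinct pairs. In the quadruplet setting they are arbitrary. In the triplet setting they share an item, called the reference. The data are
$$Y_{ef}=-Y_{fe}=\xi_c\,\mathrm{sign}(w_e-w_f).$$
The $\xi_c$ are independent of each other and of $\mathcal W$. They equal $0$ (not observed), $1$ (correct) and $-1$ (flipped) with probabilities $1-p$, $p\frac{1+\epsilon}2$ and $p\frac{1-\epsilon}2$, where $p,\epsilon\in(0,1]$. We fix an order of the two pairs in each comparison and write $Y_c=Y_{ef}$ and $\chi_c=x_e-x_f$. Then $\mathbf EY_c=p\epsilon\delta\chi_c$.

**Signal-to-noise ratio.** Each pair belongs to $g$ comparisons, where $g=2(n-2)$ for triplets and $g=\binom n2-1$ for quadruplets. Let $m$ be the expected number of observed comparisons, and define
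$$d=pg=\frac{4m}{n(n-1)},\qquad \sigma^2=d+\epsilon^2d^2,\qquad \rho=\delta^2\min\{1,\epsilon^2d\}.$$
The ratio $\rho$ summarises both columns of the table, since
$$\rho n_2\ge K\quad\Longleftrightarrow\quad m\ge\frac{n(n-1)K}{4\epsilon^2\delta^2n_2}\ \text{ and }\ \delta^2\ge\frac K{n_2}.$$

**Our aim is to determine when the partition can be recovered exactly, without knowledge of $k$, the cluster sizes or the noise.**

## 3 A deterministic analysis of clustering by peeling

We first describe a method that applies to any matrix $S\in\mathbb R^{n\times n}$, symmetric or not. For non-empty $T\subseteq[n]$, define the *scores* and, if $T\ne[n]$, the *margin*
$$u_i(T)=\frac1{|T|}\sum_{j\in T}S_{ij},\qquad \gamma(T)=\min_{i\in T}u_i(T)-\max_{i\in[n]\setminus T}u_i(T).$$
A small set can have a large margin by chance. We therefore use the penalised margin
$$\Gamma(T)=\gamma(T)-7\phi(|T|),$$
where $\phi>0$ is non-increasing and $t\phi(t)$ is non-decreasing.

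**Peeling.** Start with $V=[n]$ and repeat the following steps until $V$ is empty.

1. Form a list of non-empty subsets of $V$, and discard $[n]$ if it occurs.
2. Let $T$ maximise $\Gamma$ over the list. If $\Gamma(T)\le0$, set $T=V$ instead.
3. Output $T$ as a cluster and remove it from $V$.

*Exhaustive peeling* lists all non-empty subsets of $V$. *Spectral peeling* lists one set for each $j\in V$ and $r,s\in\{1,\dots,|V|\}$. Take the rank-$r$ truncated singular value decomposition of $S_{VV}$, and let $T$ index the $s$ largest entries of its column $j$. Then, $n$ times in a row, replace $T$ by the $s$ items of $V$ with the largest scores $u_i(T)$. Ties are broken arbitrarily. Spectral peeling runs in polynomial time.

**Proposition 1 (Recovery of planted clusters by peeling).** *Let $S=\widetilde S+R$, where $\widetilde S_{ij}=\mu(x_{ij}-a_j)$ for some $\mu>0$ and $a\in\mathbb R^n$. Write $R(A,B)=\sum_{i\in A,j\in B}R_{ij}$. Exhaustive peeling returns the planted partition if*

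- **(N1)** *$|R(A,B)|\le t^2\phi(t)$ for all $t\in[n]$ and all sets with $|A|,|B|\le t$;*
- **(N2)** *$|R(\{i\},\mathcal C)|\le|\mathcal C|\phi(|\mathcal C|)$ for all $i$ and all $\mathcal C\in\{\mathcal C_1,\dots,\mathcal C_k,[n]\}$;*
- **(N3)** *$\phi(n_2)\le\mu/20$.*

*Spectral peeling returns it if, in addition,*

- **(N4)** *$\|R_{VV}\|_2^2\le\mu^2n_2|V|/(128k_V)$ for every union $V\ne\mathcal C_1$ of $k_V\ge1$ planted clusters.*

The proof is in Appendix A. Its main step shows that only a planted cluster can have $\Gamma(T)>\mu/2$. The list therefore needs to contain just one of $\mathcal C_2,\dots,\mathcal C_k$ in each round. The smallest cluster is what remains at the end, so its size plays no role.

## 4 Optimal recovery from passive comparisons

**Similarity from comparisons.** Let $\mathcal F_j$ be the set of pairs containing $j$ in the triplet setting, and the set of all pairs in the quadruplet setting. Define $S_{ii}=0$ and
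$$S_{ij}=\sum_{f\in\mathcal F_j\setminus\{\{i,j\}\}}Y_{\{i,j\}f}\qquad(i\ne j).$$
For quadruplets, $S$ is the AddS-4 similarity of Perrot et al. For triplets, $S+S^T$ is their AddS-3 similarity. Keeping the two halves apart gives the mean of $S$ the form required by Proposition 1. The penalty is computed from the data:
$$\phi(t)=c_0\left(\hat\sigma\sqrt{\frac{\ln n}t}+\frac{\ln n}t\right),\qquad\hat\sigma^2=\frac{\|S\|_F^2}{n(n-1)}.$$

We also revisit the program analysed by Perrot et al.,
$$\max_X\ \langle S+S^T,X\rangle-\lambda\,\mathrm{trace}(X)\quad\text{s.t.}\quad X\ge0,\ X\succeq0,\ X\mathbf 1=\mathbf 1.\tag{SDP-$\lambda$}$$
Its target is the matrix $X^*$ with $X^*_{ij}=x_{ij}/n_\ell$ for $i\in\mathcal C_\ell$.

**Theorem 1 (Cluster recovery from triplets or quadruplets).** *There are absolute constants $c_0,c_1,c_2>0$ such that, in both settings and for all model parameters, each of the following holds with probability at least $1-\frac1n$.*

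*(a) If $\rho n_2\ge c_1\ln n$, exhaustive peeling returns the planted partition.*

*(b) If $\rho n_2\ge c_1(k+\ln n)$, spectral peeling returns the planted partition.*

*(c) If $\rho n_1\ge c_1(n/n_1+\ln n)$, then $X^*$ is the unique solution of SDP-$\lambda$ for all $\lambda$ in the non-empty interval $c_2(\sigma\sqrt n+\ln n)<\lambda<\epsilon\delta dn_1/2$.*

Theorem 1 is proved in Appendix B.

**Remark 1 (Comparison with existing results).** Fix $\epsilon$ and $\delta$. For equal clusters, part (b) reduces the number of comparisons from $k^2n(\ln n)^2$ to $kn(k+\ln n)$. For unequal clusters the gain can be polynomial. With two clusters and $n_1=n^{0.6}$, the bound drops from $n^{1.8}(\ln n)^2$ to $n\ln n$. With three clusters and $n_1=n_2=n^{0.3}$, the earlier theorem does not apply, while order $n^{1.7}\ln n$ comparisons suffice here.

The next result, proved in Appendix C, holds even for estimators that know all model parameters.

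**Theorem 2 (Lower bounds for all estimators).** *Fix cluster sizes with $n_2\ge2$. In either setting, let $\mathrm{err}$ be the largest failure probability of an estimator over the partitions with these sizes.*

*(a) If $\delta\le\frac12$ and $F_{in},F_{out}$ are Gaussian with equal variances, then*
$$\mathrm{err}\ge\max\left\{\frac14e^{-8\rho n_2},\ 1-\frac{8\rho n_2+\ln2}{\ln n_2}\right\}.$$

*(b) For all $\delta,F_{in},F_{out}$, if $p\epsilon^2\le\frac12$, then $\mathrm{err}\ge\frac14e^{-16\epsilon^2dn_2}$.*

**Remark 2 (Optimal number of comparisons).** Suppose that $n\ge16$ and $\mathrm{err}\le1/n$. Part (a) forces $\rho n_2\ge(\ln n)/16$. Part (b) forces $\epsilon^2dn_2\ge(\ln n)/32$, which holds trivially if $p\epsilon^2>\frac12$. Hence the number of comparisons in Theorem 1(a) is optimal up to a constant for all $\epsilon$, $\delta$ and cluster sizes, in the worst case over $F_{in},F_{out}$. The condition on $\delta$ is optimal when $\delta\le\frac12$. When $\delta>\frac12$, it holds as soon as $n_2\ge4c_1\ln n$. Spectral peeling shares this optimality whenever $k=O(\ln n)$.

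For larger $k$, parts (a) and (b) of Theorem 1 differ. The following result, proved in Appendix D, is evidence that the difference is computational.

**Theorem 3 (Lower bound for low-degree polynomials).** *There is an absolute constant $c_3>0$ with the following property. Assign the items independently and uniformly to $k$ clusters, where $1/c_3\le k\le\sqrt n$. Let $\delta\le\frac12$, and let $F_{in},F_{out}$ have densities $\frac12(1\pm\delta\,\mathrm{sign}\,w)$ on $[-1,1]$. If $\rho\le c_3k^2/n$, then in both settings every polynomial $P$ in $(Y_c)$ of degree $D\le(n/k^2)^{1/14}$ satisfies*
$$\mathrm{Cov}(P,x_{12})^2\le\frac kn\,\mathrm{Var}(P)\,\mathrm{Var}(x_{12}).$$

**Remark 3 (Dependence on the number of clusters).** Fix $\epsilon$ and $\delta\le\frac12$, and let $\ln n\ll k\le n^{0.49}$. Exhaustive search needs only order $kn\ln n$ comparisons. Polynomials of degree $n^{\Omega(1)}$ need order $k^2n$ even to reach constant correlation with $x_{12}$. Spectral peeling achieves exact recovery at that order.

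**The exact constant.** Now fix $k$, $\epsilon$ and $\delta$, and let $n_\ell/n\to\pi_\ell>0$. Put $\theta=\epsilon\delta$, $\bar\pi=\sum_\ell\pi_\ell^2$ and
$$\eta_1(t)=1-\frac{(1+\theta)^t+(1-\theta)^t}2,\qquad \eta_2(t)=1-\frac{(1+\theta)^t(1-\theta)^{1-t}+(1-\theta)^t(1+\theta)^{1-t}}2.$$
For distinct $a,b\in[k]$, define
$$\begin{aligned}
\text{triplets:}\quad&\beta_{ab}=2\pi_a(2-2\pi_a-\pi_b)+2\pi_b^2,&&\zeta_{ab}=2\pi_a\pi_b,\\
\text{quadruplets:}\quad&\beta_{ab}=4\pi_a(1-\bar\pi)+4\pi_b\bar\pi,&&\zeta_{ab}=0,
\end{aligned}$$
and set
$$G_{ab}(t)=\beta_{ab}\eta_1(t)+\beta_{ba}\eta_1(1-t)+\zeta_{ab}\eta_2(t),\qquad I=\min_{a\ne b}\ \sup_{0<t<1}G_{ab}(t).$$

**Theorem 4 (Sharp threshold).** *In this regime, let $m/(n\ln n)\to\alpha\in(0,\infty)$. The following holds for all $F_{in},F_{out}$ with parameter $\delta$.*

*(a) If $\alpha I>1$, a polynomial time algorithm that knows no model parameter recovers the partition with probability tending to $1$.*

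*(b) If $\alpha I<1$ and the partition is uniform among those with the given sizes, every estimator fails with probability tending to $1$.*

Theorem 4 is proved in Appendix E.

**Remark 4 (Triplets versus quadruplets).** For equal clusters, $G_{ab}$ is concave and symmetric about $\frac12$. With $\eta=\eta_1(\frac12)$ we have $\eta_2(\frac12)=4\eta-2\eta^2$, so
$$I=\frac{8\eta}k\ \text{ for quadruplets},\qquad I=\frac{8\eta}k-\frac{4\eta^2}{k^2}\ \text{ for triplets}.$$
Quadruplets are thus slightly more informative. As $\epsilon\delta\to0$, both thresholds become equivalent to $kn\ln n/(\epsilon\delta)^2$.

## 5 Conclusion

Exact recovery from passive comparisons is governed by the product $\rho n_2$. The statistical threshold is of order $\ln n$, and order $k+\ln n$ suffices in polynomial time. Three questions remain open. We do not characterise the case where $\delta>\frac12$ and $n_2=O(\ln n)$. Our exact constant requires fixed noise levels and proportions. Finally, Theorem 3 concerns low-degree polynomials rather than all efficient algorithms. The work is theoretical, and we have not optimised the absolute constants or the running time.

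## A Proof of Proposition 1

Let $\mathcal C(i)$ be the planted cluster of $i$, and write $t=|T|$. The vector $a$ shifts all scores $u_i(T)$ by the same amount, which affects neither their order nor the margin. We drop this shift and use
$$u_i(T)=\frac{\mu|T\cap\mathcal C(i)|+R(\{i\},T)}t.$$
Let $\mathcal C$ be a planted cluster with $|\mathcal C|\le2t$, and let $L$ be a set with $\max\{|T\setminus\mathcal C|,|\mathcal C\setminus T|\}\le|L|\le t$. Then (N1), (N2) and the monotonicity assumptions on $\phi$ give
$$\begin{aligned}|R(L,T)|&\le|R(L,\mathcal C)|+|R(L,T\setminus\mathcal C)|+|R(L,\mathcal C\setminus T)|\\&\le|L||\mathcal C|\phi(|\mathcal C|)+2|L|^2\phi(|L|)\le4|L|t\phi(t).\end{aligned}\tag{1}$$

### A.1 The margin identifies planted clusters

Let $\emptyset\ne T\ne[n]$ be a set that is not a planted cluster. Choose a planted cluster $\mathcal C$ that maximises $\omega=|T\cap\mathcal C|/t$. Averaging over $T$ and using (N1),
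$$\min_{i\in T}u_i(T)\le\mu\omega+\phi(t).$$
We also have $\max_{i\notin T}u_i(T)\ge-3\phi(t)$. If $|T^c|\ge t$, this follows by averaging over $t$ items of $T^c$. Otherwise $n<2t$, and we average over $T^c$ using
$$|R(T^c,T)|\le|R(T^c,[n])|+|R(T^c,T^c)|\le3|T^c|t\phi(t).$$

Put $A=T\setminus\mathcal C$ and $B=\mathcal C\setminus T$. They are not both empty, and there are three cases.

- If $|B|\ge t$, averaging over $t$ items of $B$ gives $\max_{i\notin T}u_i(T)\ge\mu\omega-\phi(t)$. Hence $\gamma(T)\le2\phi(t)$.
- If $|A|\le|B|<t$, then (1) with $L=B$ gives $\max_{i\notin T}u_i(T)\ge\mu\omega-4\phi(t)$. Hence $\gamma(T)\le5\phi(t)$.
- If $|B|<|A|$, note that $|T\cap\mathcal C(i)|\le t/2$ for $i\in A$, by the choice of $\mathcal C$. Then (1) with $L=A$ gives $\min_{i\in T}u_i(T)\le\mu/2+4\phi(t)$. Hence $\gamma(T)\le\mu/2+7\phi(t)$.

Thus $\Gamma(T)\le\mu/2$. A proper subset of a planted cluster falls in one of the first two cases, so it has $\Gamma(T)<0$. In contrast, (N2) and (N3) give $\Gamma(\mathcal C_\ell)\ge\mu-9\phi(n_2)>\mu/2$ for $\ell\ge2$.

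Suppose that $V\neq\mathcal C_1$ is a union of planted clusters and that the list contains some $\mathcal C_\ell$ with $\ell\ge2$. Then the maximiser has $\Gamma>\mu/2$, so the round outputs a planted cluster. If $V=\mathcal C_1$, every proper subset has $\Gamma<0$, so the round outputs $\mathcal C_1$. By induction, exhaustive peeling is correct.

### A.2 The spectral list contains a planted cluster

Let $V$ be as in (N4). The columns of $\widetilde S_{VV}$ lie in the span of $k_V$ cluster indicators. The rank-$k_V$ truncation $M$ of $S_{VV}$ therefore satisfies $\|M-\widetilde S_{VV}\|_2\le2\|R_{VV}\|_2$, and
$$\|M-\widetilde S_{VV}\|_F^2\le8k_V\|R_{VV}\|_2^2\le\mu^2n_2|V|/16.$$
At least half of $V$ lies outside $\mathcal C_1$. So some column $j\in\mathcal C=\mathcal C_\ell$ with $\ell\ge2$ has squared error at most $\mu^2n_2/8$.

Take $s=n_\ell$, let $T$ index the $s$ largest entries of this column, and put $b=|T\setminus\mathcal C|=|\mathcal C\setminus T|$. Match each $i\in T\setminus\mathcal C$ with a distinct $i'\in\mathcal C\setminus T$. Since $M_{ij}\ge M_{i'j}$ and $\widetilde S_{i'j}-\widetilde S_{ij}=\mu$, each match contributes at least $\mu^2/2$ to the squared error. Hence $b\le s/4$.

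Now consider any $T$ of size $s$ with $b\le s/4$, and let $T'$ be the next iterate. Suppose that $|T'\setminus\mathcal C|\ge\max\{b,1\}$. Choose $L\subseteq T'\setminus\mathcal C$ and $L'\subseteq\mathcal C\setminus T'$, both of size $\max\{b,1\}$. By (1), the average score is at most $\mu/4+4\phi(s)$ on $L$ and at least $3\mu/4-4\phi(s)$ on $L'$. By (N3) the second is larger, which contradicts the definition of $T'$.

So $b$ decreases until it reaches $0$, and then stays there. The list contains $\mathcal C_\ell$, and Section A.1 completes the proof. ∎

## B Proof of Theorem 1

We compute the mean of $S$, prove three concentration bounds, and check (N1)–(N4). As in Perrot et al. (2020), we separate the two sources of noise by conditioning on $\mathcal W$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**The ideal matrix.** Each off-diagonal entry of $S$ has $h=|\mathcal F_j|-1$ terms, where $d/2\le ph\le d$. Each comparison enters at most four entries. Let $a_j$ be the average of $x_f$ over $f\in\mathcal F_j$, and let $\mu=p\epsilon\delta(h+1)$. Then
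$$\mathbf ES_{ij}=\mu(x_{ij}-a_j)=\widetilde S_{ij}\qquad(i\ne j),$$
and $\mathbf ES-\widetilde S$ is diagonal with entries bounded by $\mu$. From $\epsilon\delta d/2\le\mu\le2\epsilon\delta d$ we get
$$\mu\le2\sigma,\qquad\rho\le2\mu,\qquad\sigma^2\le8\mu^2/\rho.\tag{2}$$

**Lemma 1 (Linear forms).** *For any fixed matrix $B$ and $\tau>0$, each of the following holds with probability at least $1-2e^{-\tau}$:*
$$|\langle B,S-\mathbf E[S|\mathcal W]\rangle|\lesssim\sqrt{d\tau}\,\|B\|_F+\tau\max_{i,j}|B_{ij}|,\qquad|\langle B,\mathbf E[S|\mathcal W]-\mathbf ES\rangle|\lesssim\epsilon d\sqrt\tau\,\|B\|_F.$$

*Proof.* We have $\langle B,S\rangle=\sum_cb_cY_c$, where $b_c$ is a signed sum of at most four entries of $B$. Thus $|b_c|\le4\max|B_{ij}|$ and $\sum_cb_c^2\le4h\|B\|_F^2$. Given $\mathcal W$, the $Y_c$ are independent with variance at most $p$, so Bernstein's inequality gives the first bound.

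Changing $w_e$ changes $\langle B,\mathbf E[S|\mathcal W]\rangle$ by at most $2p\epsilon\sum_{c\ni e}|b_c|$. By Cauchy–Schwarz, the squares of these differences sum to at most $8p^2\epsilon^2g\sum_cb_c^2\le32\epsilon^2d^2\|B\|_F^2$. McDiarmid's inequality gives the second bound. ∎

**Lemma 2 (Spectral norm).** *For fixed $V\subseteq[n]$ and $q\ge\max\{1,\ln n\}$, with probability at least $1-6e^{-q}$,*
$$\|R_{VV}\|_2\lesssim\sigma\sqrt{|V|+q}+q.$$

*Proof.* The diagonal part has norm at most $2\sigma$. For $\mathbf E[S|\mathcal W]-\mathbf ES$, take a $\frac14$-net of the unit sphere of $\mathbb R^V$ with at most $9^{|V|}$ points. Apply Lemma 1 to all $B=yz^T$ with $y,z$ in the net and $\tau=q+5|V|$. This gives the bound $O(\epsilon d\sqrt{|V|+q})$ with probability at least $1-2e^{-q}$.

The remaining part is a sum of at most four matrices of the form
$$A=\sum_c\pm\big(Y_c-\mathbf E[Y_c|\mathcal W]\big)\,\mathbf e_{i_c}\mathbf e_{j_c}^T,$$
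where each comparison occurs at most once and each position in $V\times V$ at most $h$ times. Let $N_{ij}$ count the observed comparisons at position $(i,j)$. Let $N_*$ be the largest entry of $N$, and $N_\bullet$ its largest row or column sum.

Symmetrise conditionally on $\mathcal W$, and replace the random signs by Gaussians using Jensen's inequality. Up to an absolute constant, this bounds the $L^q$ norm of $\|A\|_2$ by that of $\|A'\|_2$, where $A'$ has independent $\mathcal N(0,N_{ij})$ entries given $N$. Bandeira and van Handel (2016, Theorem 3.1) show that such a matrix satisfies $\mathbf E[\|A'\|_2\mid N]\lesssim\sqrt{N_\bullet}+\sqrt{N_*\ln n}$. Its norm is a $\sqrt{N_*}$-Lipschitz function of standard Gaussians. So, for every $q\ge1$,
$$\big\|\,\|A\|_2\big\|_{L^q}\lesssim\big\|\sqrt{N_\bullet}\big\|_{L^q}+\sqrt{q+\ln n}\,\big\|\sqrt{N_*}\big\|_{L^q}.\tag{3}$$

A binomial variable with mean at most $\nu$ has $L^q$ norm $O(\nu+q)$. For $q\ge\ln n$, so does a maximum of $n^2$ such variables. The right side of (3) is then $O(\sqrt{d|V|+q}+\sqrt{q(d+q)})$. Markov's inequality for the $q$-th moment concludes the proof. ∎

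**Lemma 3 (Estimating the noise level).** *With probability $1-O\big(n^{-2}(1+1/d)\big)$, we have $\hat\sigma\asymp\sigma$.*

*Proof.* As $e$ runs over $\mathcal F_j$, the sum $\sum_{f\in\mathcal F_j\setminus\{e\}}\mathrm{sign}(w_e-w_f)$ takes each of the values $-h,-h+2,\dots,h$ once. Their mean square is $h(h+2)/3$. Almost surely, therefore,
$$\mathbf E[\hat\sigma^2|\mathcal W]=h(p-p^2\epsilon^2)+p^2\epsilon^2\frac{h(h+2)}3=hp+p^2\epsilon^2\frac{h(h-1)}3\asymp\sigma^2.$$
Given $\mathcal W$, resampling $Y_c$ changes it with probability at most $2p$. Each of the at most four affected squares $S_{ij}^2$ then changes by at most $4|S'_{ij}|+1$, where $S'_{ij}$ omits the term $Y_c$. The variable $S'_{ij}$ is conditionally independent of $Y_c$ and its copy, and has conditional second moment at most $\sigma^2$. The Efron–Stein inequality gives
$$\mathrm{Var}(\|S\|_F^2\mid\mathcal W)\lesssim m(1+\sigma^2)\le n^2\sigma^2(1+\sigma^2).$$
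Now apply Chebyshev's inequality. ∎

**Proof of (a).** The hypothesis implies $n\ge c_1\ln n$ and $nd\ge c_1\ln n$. For large $c_1$, Lemma 3 thus fails with probability at most $1/(2n)$.

For each $t$, apply Lemma 1 with $\tau=6t\ln n$ to the indicators of the at most $n^{2t}$ non-empty rectangles in (N1). Apply it with $\tau=6\ln n$ to the at most $n(n+1)$ sums in (N2). Including the diagonal terms, with probability $1-O(n^{-4})$,
$$|R(A,B)|\lesssim\sigma t\sqrt{t\ln n}+t\ln n,\qquad|R(\{i\},\mathcal C)|\lesssim\sigma\sqrt{|\mathcal C|\ln n}+\ln n.$$
These are (N1) and (N2) for a large enough $c_0$. By (2),
$$\phi(n_2)\lesssim c_0\mu\left(\sqrt{\frac{\ln n}{\rho n_2}}+\frac{\ln n}{\rho n_2}\right),$$
which gives (N3) once $c_1$ is large enough. Proposition 1 applies.

**Proof of (b).** Take $q=k+2\ln n$, so that $q\le n_2$ and $q\le4\mu n_2/c_1$. Apply Lemma 2 to the at most $2^k$ sets $V$ in (N4). Each satisfies $|V|\ge n_2$ and $|V|\ge k_Vn_2/2$. By (2), with probability at least $1-6n^{-2}$,
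$$\|R_{VV}\|_2^2\lesssim\sigma^2|V|+q^2\lesssim\frac{\mu^2n_2|V|}{c_1k}+\frac{\mu^2n_2^2}{c_1^2}\lesssim\frac{\mu^2n_2|V|}{c_1k_V}.$$
This is (N4) for large $c_1$, and (N1)–(N3) hold as before.

**Proof of (c).** We use Proposition 1 of Perrot et al. (2020). Let the input matrix be the sum of a symmetric block-constant matrix, with block values $\Sigma_{\ell\ell'}$, and a symmetric matrix $R'$. Put
$$\Delta_1=\min_{\ell\ne\ell'}\Big(\frac{\Sigma_{\ell\ell}+\Sigma_{\ell'\ell'}}2-\Sigma_{\ell\ell'}\Big),\qquad\Delta_2=\max_{i,\ell}\frac{|R'(\{i\},\mathcal C_\ell)|}{n_\ell}.$$
The proposition says that $X^*$ is the unique solution if $\|R'\|_2<\lambda<n_1\min\{\Delta_1/2,\Delta_1-6\Delta_2\}$.

Since $a_j$ depends only on the cluster of $j$, the matrix $\widetilde S+\widetilde S^T$ is block-constant, with $\Delta_1=2\mu$. For $R'=R+R^T$, Lemmas 1 and 2 give, with probability $1-O(n^{-2})$,
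$$\Delta_2\lesssim\sigma\sqrt{\frac{\ln n}{n_1}}+\frac{\ln n}{n_1},\qquad\|R'\|_2\lesssim\sigma\sqrt n+\ln n.$$
By (2) and the hypothesis, these bounds are $O(\mu/\sqrt{c_1})$ and $O(\mu n_1/\sqrt{c_1})$. The claim follows for large $c_1$. ∎

## C Proof of Theorem 2

**A family of close partitions.** Fix $u\in\mathcal C_1$ and put $U=\mathcal C_2\cup\{u\}$. For $v\in U$, replace the first two clusters by $(\mathcal C_1\setminus\{u\})\cup\{v\}$ and $U\setminus\{v\}$. Since $|U|\ge3$, this gives $n_2+1$ distinct partitions with the prescribed sizes. Any two of them disagree on $x_e$ for at most $4n_2$ pairs $e$.

**Proof of (a).** We bound the Kullback–Leibler (KL) divergence between the data under two of these partitions. Following Polyanskiy and Wu (2020), compare $Y_c$ with the output $\widetilde Y_c$ that equals the true sign with probability $p\epsilon^2$ and is $0$ otherwise.

Replace the outputs one at a time. Given all the other outputs, the true sign of $c$ has conditional laws $Q$ and $Q'$ under the two partitions. Flipping a bit with probability $\frac{1-\epsilon}2$ multiplies KL divergence by at most $\epsilon^2$ (Ahlswede and Gács, 1976). The conditional divergence of $Y_c$ is thus at most $p\epsilon^2\mathrm{KL}(Q\|Q')$, which is exactly that of $\widetilde Y_c$. By the chain rule, no replacement decreases the total divergence.

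The vector $\widetilde Y$ is determined by its support and by the similarities of the pairs occurring in that support. The support is independent of $\mathcal W$, and a given pair occurs in it with probability at most $\min\{1,\epsilon^2d\}$.

Let $\Phi$ be the standard normal distribution function. The divergence between the Gaussians $F_{in}$ and $F_{out}$, in either direction, is $\Phi^{-1}(\frac{1+\delta}2)^2$. This is at most $2\delta^2$, since $\Phi^{-1}$ is convex on $[\frac12,\frac34]$ and $\Phi^{-1}(\frac34)<0.7$. The total divergence is therefore at most
$$4n_2\cdot\min\{1,\epsilon^2d\}\cdot2\delta^2=8\rho n_2.$$
The Bretagnolle–Huber inequality gives the first bound, and Fano's inequality gives the second.

**Proof of (b).** Take two of the partitions, and couple their similarities to agree wherever $x_e$ agrees. Given the similarities, the data have product laws that differ in at most $4n_2g$ coordinates. Each such coordinate has Hellinger affinity at least
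$$1-p+p\sqrt{1-\epsilon^2}\ge1-p\epsilon^2\ge e^{-2p\epsilon^2}.$$
The affinity is jointly concave, so the unconditional laws have affinity $\mathcal A\ge e^{-8\epsilon^2dn_2}$. By Le Cam's inequality, any test errs with probability at least $\mathcal A^2/4$ under one of the two partitions. ∎

## D Proof of Theorem 3

We may assume $\mathbf EP=0$ and $D\ge1$. Put $\bar x_e=x_e-1/k$. Since $\mathrm{Var}(x_{12})\ge1/(2k)$, it suffices to prove $\mathbf E[P\bar x_{12}]^2\le\mathbf E[P^2]/(2n)$.

**Removing the crowd noise.** Let $O_c=Y_c^2$ indicate that $c$ is observed. Retain each observed comparison independently with probability $\epsilon^2$, and let $O'_c$ indicate retention. Let $\mathcal G$ be the set of pairs that occur in retained comparisons.

As $Y_c^3=Y_c$, the polynomial $P$ is a linear combination of products over $c$ of one of $1,Y_c,Y_c^2$, with at most $D$ non-constant factors. Define $\widetilde P$ by the substitution
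$$(1,\ Y_c,\ Y_c^2)\ \mapsto\ \big(1,\ O'_c\,\mathrm{sign}(w_e-w_f)/\epsilon,\ O_c\big).$$
Given the labels and $\mathcal W$, each kind of triple is independent across $c$, and the two kinds have the same matrix of second moments. Hence $\mathbf E\widetilde P^2=\mathbf EP^2$ and $\mathbf E[\widetilde P\bar x_{12}]=\mathbf E[P\bar x_{12}]$.

Put $b_e=\mathrm{sign}\,w_e$. Given the labels, these signs are independent with means $\bar b_e=\delta(2x_e-1)$. The variables $O_c,O'_c,|w_e|$ are independent of the labels and signs. Conditionally on them, $\widetilde P$ is a multilinear polynomial of degree at most $2D$ in $(b_e)_{e\in\mathcal G}$.

**Reduction to cumulants.** This step is the argument of Schramm and Wein (2022). For a non-empty set $H$ of pairs, let $\kappa_H$ be the joint cumulant of $\bar x_{12}$ and $(\bar x_e)_{e\in H}$. Define
$$Z=\sum_{H\subseteq\mathcal G,\ 1\le|H|\le2D}\kappa_H\prod_{e\in H}\frac{2\delta(b_e-\bar b_e)}{1-\delta^2}.$$
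For fixed $\mathcal G$ and $H'\subseteq\mathcal G$ with $|H'|\le2D$, the moment-cumulant formula gives
$$\mathbf E\Big[Z\prod_{e\in H'}b_e\Big]=\sum_{\emptyset\ne H\subseteq H'}(2\delta)^{|H|}\kappa_H\,\mathbf E\prod_{e\in H'\setminus H}\bar b_e=\mathbf E\Big[\bar x_{12}\prod_{e\in H'}b_e\Big].$$
So $\mathbf E[\widetilde P\bar x_{12}]=\mathbf E[\widetilde PZ]$, and by Cauchy–Schwarz it remains to show that $\mathbf EZ^2\le1/(2n)$. The terms of $Z$ are orthogonal, which yields
$$\mathbf EZ^2\le\sum_{1\le|H|\le2D}\kappa_H^2\,(16\delta^2/3)^{|H|}\,\mathbf P(H\subseteq\mathcal G).\tag{4}$$

**Bounding the cumulants.** Let $\bar H$ be the multigraph formed by $H$ and an extra edge $\{1,2\}$. If $\bar H$ is disconnected or has a vertex of degree one, its edge variables split into two independent groups, and $\kappa_H=0$.

Otherwise, let $\bar H$ have $v$ vertices and $v+j$ edges. Then $j\ge0$ and $|H|=v-1+j$. Since $\sum(\deg-2)=2j$, the degrees that are at least three sum to at most $6j$. Joining edges that meet at a vertex of degree two therefore splits the edges into at most $\max\{1,3j\}$ paths or cycles.

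The cumulant is a sum over partitions of the edges. A partition into $r$ blocks contributes $\pm(r-1)!$ times the product of the moments $\mathbf E\prod_{e\in B}\bar x_e$ of its blocks $B$. A block with a vertex of degree one has moment zero, so only partitions that keep each of the above paths and cycles intact contribute. Their weights $(r-1)!$ sum to at most $(3j)^{3j}$, with $0^0=1$.

The variables on a forest are independent, and $\mathbf E|\bar x_e|\le2/k$ and $|\bar x_e|\le1$. Spanning forests of the blocks have at least $v-1$ edges in total. Hence
$$|\kappa_H|\le(3j)^{3j}(2/k)^{v-1}.$$

**Bounding the probabilities.** Put $\nu=\max\{\min\{1,\epsilon^2d\},1/n\}$. For $H$ as above, we claim that
$$\mathbf P(H\subseteq\mathcal G)\le(3\nu)^{|H|}(2D)^{6j}.$$
This is trivial if $\epsilon^2d\ge1$. Otherwise, if $H\subseteq\mathcal G$, cover $H$ greedily by distinct retained comparisons, each covering one or two new edges. A union bound gives
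$$\mathbf P(H\subseteq\mathcal G)\le\sum_{\mathcal M}(p\epsilon^2)^{|\mathcal M|}\,\nu^{|H|-2|\mathcal M|},$$
where $\mathcal M$ ranges over sets of disjoint comparisons formed from edges of $H$.

For triplets, $p\epsilon^2=\epsilon^2d/g\le\nu^2$. All but at most $6j$ edges have at most two possible partners, so there are at most $3^{|H|}(2D)^{6j}$ sets $\mathcal M$. For quadruplets, $p\epsilon^2\le4\nu^2/n$, and $\sum_{\mathcal M}(4/n)^{|\mathcal M|}\le(1+4|H|/n)^{|H|}\le3^{|H|}$. This proves the claim.

**Summation.** To specify $H$, choose the vertices of $\bar H$, a spanning tree, and $j+1$ further edges. The number of sets $H$ with given $(v,j)$ is thus at most
$$\binom n{v-2}v^{v-2}v^{2(j+1)}\le n^{v-2}e^vv^{2(j+1)}.$$
We have $v\le3D$ and $j\le2D$. Substituting in (4) gives, for an absolute constant $C$,
$$\mathbf EZ^2\le\frac en\sum_{v\ge2}v^2\Big(\frac{64e\,n\delta^2\nu}{k^2}\Big)^{v-1}\sum_{j\ge0}\big(C\delta^2\nu D^{14}\big)^j.$$
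The hypotheses give $\delta^2\nu\le c_3k^2/n$ and $\delta^2\nu D^{14}\le c_3$. For small $c_3$, the right side is at most $1/(2n)$. ∎

## E Proof of Theorem 4

In this appendix, constants may depend on the fixed parameters, and "w.h.p." means with probability tending to one. Note that $d=O(\ln n/n)$ and $p=O(\ln n/n^2)$.

### E.1 Preliminaries

**Coupling with independent answers.** Call two observed comparisons *adjacent* if they share a pair, and call one *isolated* if it is adjacent to no other. Condition on the set of observed comparisons. The isolated answers are then independent of each other and of all remaining answers, with $\mathbf P(Y_c=\pm1)=(1\pm\theta\chi_c)/2$. Redraw the non-isolated answers independently from this same law. The resulting variables $Y^\circ_c$ are independent over all comparisons, and equal $Y_c$ on the isolated ones.

The following three facts hold w.h.p.

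1. Every item lies in $O(\ln n)$ observed comparisons, by a Chernoff bound.
2. At most $(\ln n)^3$ items lie in non-isolated comparisons, since the expected number of such comparisons is $O(md)=O((\ln n)^2)$.
3. Every item lies in at most two non-isolated comparisons. Indeed, the expected number of connected triples is $O(md^2)=o(1)$. The expected number of items occurring in two disjoint couples of adjacent comparisons is $O(n(d\ln n)^2)=o(1)$.

**Types of comparisons.** Fix an item $v$ and distinct $a,b\in[k]$. For a comparison $c$ containing $v$, let $\chi_c^a$ be the value of $\chi_c$ when $v$ is placed in $\mathcal C_a$ and all other items stay where they are. The *type* of an observed $c$ is $z=(Y_c^\circ\chi_c^a,Y_c^\circ\chi_c^b)$. Only the six types with $z_1\ne z_2$ matter. Let $N_z(v)$ be their counts.

The expected number of observed comparisons with $\chi_c^a\ne0=\chi_c^b$ is $(\alpha\beta_{ab}+o(1))\ln n$. The expected number with $\chi_c^a=-\chi_c^b\ne0$ is $(\alpha\zeta_{ab}+o(1))\ln n$. Both follow from the limiting proportions below.

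| Comparison | Expected number | Proportion with $\chi^a\ne0=\chi^b$ | Proportion with $\chi^a=-\chi^b\ne0$ |
|---|---|---|---|
| Triplet $\{v,j\},\{v,r\}$ | $m/n$ | $2\pi_a(1-\pi_a-\pi_b)$ | $2\pi_a\pi_b$ |
| Triplet $\{j,v\},\{j,r\}$ | $2m/n$ | $\pi_a(1-\pi_a)+\pi_b^2$ | $0$ |
| Quadruplet $\{v,j\},\{r,s\}$ | $\sim4m/n$ | $\pi_a(1-\bar\pi)+\pi_b\bar\pi$ | $0$ |

Put $\nu_{(\pm1,0)}=\beta_{ab}$, $\nu_{(0,\pm1)}=\beta_{ba}$ and $\nu_{\pm(1,-1)}=\zeta_{ab}$, and define
$$\lambda_z^a=\alpha\nu_z\frac{1+\theta z_1}2,\qquad\lambda_z^b=\alpha\nu_z\frac{1+\theta z_2}2.$$
Then $\mathbf EN_z(v)/\ln n$ tends to $\lambda_z^a$ for $v\in\mathcal C_a$ and to $\lambda_z^b$ for $v\in\mathcal C_b$. The two families have the same sum $\Lambda$, and
$$\alpha G_{ab}(t)=\Lambda-\sum_z(\lambda_z^a)^t(\lambda_z^b)^{1-t}\qquad(0<t<1).\tag{5}$$

### E.2 Recovery above the threshold

Let $s=1/\ln\ln n$. Send each observed comparison independently to a first batch with probability $s$, and to a second batch otherwise.

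**Initial labels.** Build $S$ from the first batch, for which both $d$ and $\mu$ are of order $s\ln n/n$. Apply (3) with $q=1$ and $V=[n]$. Here $\mathbf EN_\bullet=O(\ln n)$ and $\mathbf EN_*\le2+n^2\sum_{i\ge3}d^i=O(1)$, so $\mathbf E\|A\|_2=O(\sqrt{\ln n})$. By the proof of Lemma 2, the other parts of $R$ have norm $o(1)$ w.h.p. Hence $\|R\|_2\le(\ln n)^{0.6}$ w.h.p.

Let $M$ keep the singular values of $S$ that exceed $(\ln n)^{0.6}$. Then $M$ has rank at most $k$, and $\|M-\widetilde S\|_F^2\le8k(\ln n)^{1.2}$. The rows of $\widetilde S$ take $k$ values, one for each cluster. Their mutual distances are of order $s\ln n/\sqrt n$, which is much larger than $r=(\ln n)^{0.8}/\sqrt n$. Call an item *good* if its rows in $M$ and $\widetilde S$ are within distance $r$. All but $O(n(\ln n)^{-0.4})=o(sn)$ items are good.

The algorithm selects every item whose row in $M$ has at least $sn$ rows within distance $2r$. It joins selected items whose rows are within $6r$, takes the connected components as clusters, and assigns the remaining items to these clusters arbitrarily.

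Every good item is selected. Every selected row is within $2r$ of a good row, hence within $3r$ of a row of $\widetilde S$. So there are exactly $k$ components, and all good items are labelled correctly, up to renaming the clusters.

**Refinement.** Let $\hat\chi_c$ and $\hat\chi_c^a$ be computed from the initial labels. From now on, all sums and counts refer to the second batch. Let $\hat\theta$ be the projection of $\sum_cY_c\hat\chi_c/\sum_c\hat\chi_c^2$ onto $[0,1-s]$. Give each item $v$ the label $a$ that maximises
$$L_v(a)=\sum_{c\text{ containing }v}\ln\big(1+\hat\theta Y_c\hat\chi_c^a\big).$$

**Effect of the initial errors.** Given the first batch, every other comparison enters the second batch independently with probability at most $p$. The number that contain $v$ and a mislabelled item other than $v$ is therefore dominated by a binomial variable with mean $O((\ln n)^{0.6})$. It exceeds $10s\ln n$ with probability at most
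$$\left(\frac{O((\ln n)^{0.6})}{s\ln n}\right)^{10s\ln n}=n^{-4+o(1)}.$$
Together with fact 3, w.h.p. each $L_v(a)$ has only $O(s\ln n)$ terms that change when we substitute the true labels and $Y^\circ$. Summing over $v$, only $o(m)$ terms change in the definition of $\hat\theta$. The law of large numbers for $Y^\circ$ then gives $\hat\theta\to\theta$ in probability.

Each term of $L_v$ is at most $\ln(1/s)$ in absolute value, and $s\ln(1/s)\to0$. So w.h.p., uniformly over $v\in\mathcal C_a$ and $b\ne a$,
$$L_v(b)-L_v(a)=\sum_zN_z(v)\ln\frac{1+\hat\theta z_2}{1+\hat\theta z_1}+o(\ln n).\tag{6}$$

**Chernoff bound.** Choose $t\in(0,1)$ with $\alpha G_{ab}(t)>1$, and a small constant $y>0$. Types with $1+\theta z_1=0$ never occur. For the other types, the logarithm in (6) is w.h.p. at most
$$\omega_z=\ln\frac{1+\theta z_2+y}{1+\theta z_1}.$$
By independence of the $Y_c^\circ$,
$$\mathbf P\Big(\sum_z\omega_zN_z(v)\ge-y\ln n\Big)\le\exp\Big((1-t)y\ln n+\sum_z\mathbf EN_z(v)\big(e^{(1-t)\omega_z}-1\big)\Big).$$
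By (5), the exponent divided by $\ln n$ tends to $-\alpha G_{ab}(t)<-1$ as $n\to\infty$ and then $y\to0$. For small enough $y$, the probability is thus $o(1/n)$. A union bound over $v$ and $b$ proves part (a).

### E.3 Failure below the threshold

Choose $a\ne b$ attaining the minimum in $I$, and write $G=G_{ab}$. Only types with $\lambda_z^a\lambda_z^b>0$ contribute to the sum in (5), so $G$ extends smoothly to $[0,1]$. Let $t$ maximise this extension. Put $\lambda_z^*=(\lambda_z^a)^t(\lambda_z^b)^{1-t}$ for these types, and $\lambda_z^*=0$ for the others. Call $v\in\mathcal C_a\cup\mathcal C_b$ *ambiguous* if $N_z(v)=\lfloor\lambda_z^*\ln n\rfloor$ for all six types.

**There are many ambiguous items.** Suppose first that the counts were independent Poisson variables with the means found in Section E.1. By Stirling's formula, an item of $\mathcal C_a$ would be ambiguous with probability $n^{-J_a+o(1)}$, where
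$$J_a=\Lambda-\sum_z\lambda_z^*+\sum_{z:\lambda_z^*>0}\lambda_z^*\ln\frac{\lambda_z^*}{\lambda_z^a}=\alpha\big(G(t)+(1-t)G'(t)\big).$$
Likewise, $J_b=\alpha(G(t)-tG'(t))$. Since $t$ is a maximiser on $[0,1]$, both exponents are at most $\alpha I<1$.

Take $U\subseteq\mathcal C_a$ of size $\lfloor n/(\ln n)^2\rfloor$. For $v\in U$, count only the comparisons that contain no second item of $U$. These reduced count vectors are independent over $v$, and their means differ from the original ones by $O(1/\ln n)$. Each comparison contributes to at most one count, with probability at most $p$. The usual Poisson coupling therefore places each vector within total variation distance $O(p\ln n)=o(1/n)$ of independent Poisson variables.

Put $y=(1-\alpha I)/2$. W.h.p., at least $4n^y$ items of $U$ have the prescribed reduced counts. Independently of these counts, each item of $U$ shares an observed comparison with another item of $U$ with probability $O(1/\ln n)$. By Markov's inequality, w.h.p. $\mathcal C_a$ contains at least $2n^y$ ambiguous items. The same holds for $\mathcal C_b$.

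**Exchanging ambiguous items.** Discard the items that lie in non-isolated comparisons, and fix a remaining ambiguous item $u\in\mathcal C_a$. By facts 1 and 2, at least $n^y$ remaining ambiguous items $v\in\mathcal C_b$ share no observed comparison with $u$.

Exchanging $u$ and such an item $v$ preserves the cluster sizes and affects only isolated comparisons. It multiplies the likelihood of the actual data by
$$\prod_{z:\lambda_z^*>0}\Big(\frac{1+\theta z_2}{1+\theta z_1}\Big)^{N_z(u)-N_z(v)}=1.$$
Hence w.h.p. the planted partition has posterior probability at most $n^{-y}$. Every estimator therefore succeeds with probability at most $n^{-y}+o(1)$, which proves part (b). ∎
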